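# Saturation of group choice shifts on random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the choice shift of large groups in the evolutionary game of Civilini, Anbarci and Latora, on supercritical configuration hypergraphs with vanishing selection strength, taking the population size to infinity first. The vote share of a large group follows a Beta law whose parameter is set by an electrical conductance. If the branching factor $R$ of the hypergraph is finite, the effective number of independent opinions in a group converges to a limit no larger than $R$. The shift then saturates, and under a two-thirds rule the risky shift can disappear. The jury theorem is recovered exactly when $R=\infty$. These results hold in the quasi-stationary state when group sizes have bounded second moment, and otherwise in the long-time limit reached from independent initial opinions.

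---

*Choice shifts* are the gaps between what the members of a group prefer one by one and what the group ends up doing. In the game of Civilini, Anbarci and Latora [1] they need no psychological explanation. Agents on a hypergraph imitate successful co-members, while each hyperedge votes between a risky and a safe strategy. Simulations on scale-free hypergraphs show a shift that grows with group size and changes direction at the voting quota. Independent votes would behave in the same way: by Condorcet's jury theorem, a very large group would almost certainly take the risk once support in the population exceeded the quota. However, the hyperedge that aggregates opinions is also the channel through which they are copied, and the larger it is, the more its members copy one another. How many independent opinions does a large group hold?

Existing theories leave this question open. First, jury theorems for correlated votes show that dependence can limit the effect of size, but they take the dependence as given [2]. Second, Beta-distributed vote shares arise in Wright's island model [3] and in the well-mixed electorates with zealots of Braha and de Aguiar [4], where majorities do saturate. There the outside influence is an input parameter, whereas in Ref. [1] it comes from other groups, which copy the first one in return. Finally, the hyperedge approximation of Sheng *et al.* [5] gives Beta-type group compositions without zealots, but it is an approximate closure for hypergraphs with one group size and one hyperdegree.

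In this Letter we answer the question for arbitrary size and hyperdegree distributions of finite mean, under vanishing selection and in the large-population limit. We identify the outside influence with a conductance to infinity. This yields a transition between saturating and complete choice shifts, with the asymptotic shift curve on both sides. All proofs are in the Supplemental Material (SM).

**Model.** There are $M$ agents with hyperdegrees $k_i\ge1$, and groups with sizes $q_g\ge1$. Memberships come from a uniform matching of half-edges. As $M\to\infty$, the empirical distributions and their means converge to those of $K(k)$ and $Q(q)$, both of finite mean. Define $\hat k$ and $\hat q$ by $\mathbb P(\hat k=k-1)=kK(k)/\langle k\rangle$ and $\mathbb P(\hat q=q-1)=qQ(q)/\langle q\rangle$. The *branching factor*

$$R=\mathbb E\hat k\;\mathbb E\hat q=\frac{\langle k(k-1)\rangle\,\langle q(q-1)\rangle}{\langle k\rangle\langle q\rangle}$$

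is the mean number of co-members that a member of a group has outside it. We assume $1<R\le\infty$ and, as in Ref. [1], keep only the largest component.

Each agent is safe (state 0) or tempted (state 1). A group takes the risk if its fraction of tempted members exceeds a quota $a\in(0,1)$. Ties can be decided either way. Each agent $i$ becomes focal at rate 2, picks a uniform co-member $j$, and copies it with probability

$$p_{ij}=\left[1+e^{w_F(\pi_i-\pi_j)}\right]^{-1}.$$

The payoff $\pi_i$ adds up the agent's returns from its groups. We use only that $|\pi_i|\le Tk_i$ for a constant $T$, so all the payoff parameters of Ref. [1] are covered. We assume $w_F\to0$ as $M\to\infty$, at any rate. In Ref. [1], $w_F$ is the reciprocal of the largest payoff difference, so this holds whenever hubs make that difference diverge.

Let $\rho$ be the fraction of tempted agents, and $z_q$ the fraction of groups of size $q$ that take the risk. The choice shift is $z_q-\rho$.

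Locally the hypergraph is a hypertree. A *branch* consists of a root agent with $\hat k$ child groups, each having $\hat q$ further members that are roots of new branches, all draws being independent. The hypertree $\mathcal T_q$, for $q\ge 2$, is a central group whose $q$ members are the roots of independent branches.

Condition $\mathcal T_q$ to be infinite, and run the voter model ($w_F=0$) on it from independent states of density $\rho$. The tempted fraction of the central group converges in law, at long times, to a variable $Y_q$. We set

$$\Psi_q(\rho)=\mathbb P(Y_q>a),$$

where the probability includes the randomness of $\mathcal T_q$.

**Results.** The first result shows that $\Psi_q$ is the shift curve of the game. Payoffs can move the population along this curve, but they do not change its shape.

**Theorem 1.** *Let $w_F\to0$, and fix $q\ge2$ with $Q(q)>0$.*

*(i) From independent initial states of density $\rho$, $z_q(t)$ converges in probability as $M\to\infty$ to a constant, and this constant tends to $\Psi_q(\rho)$ as $t\to\infty$.*

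*(ii) Suppose also that $\sum_gq_g^2=O(M)$. Then $z_q-\Psi_q(\rho)\to0$ in probability, where $\rho$ is the current tempted fraction. This holds at any times $t_M\to\infty$ from any initial states, and under any quasi-stationary (QS) distribution.*

To find $\Psi_q$, place a unit resistor between every two co-members of a branch. Let $c$ be the effective conductance from the root to infinity, and define

$$\kappa=\mathbb E\,c,\qquad \kappa_q=\mathbb E\left[\frac{q\,c}{q-1+c}\right].\tag{1}$$

Let $B_\kappa(\rho)$ be the probability that a $\mathrm{Beta}(\kappa\rho,\kappa(1-\rho))$ variable exceeds $a$, with $B_\kappa(0)=0$ and $B_\kappa(1)=1$. The effective number of independent opinions is $n_{\rm eff}(q)=\rho(1-\rho)/\operatorname{Var}Y_q$. It does not depend on $\rho$, and it would equal $q$ for independent votes.

**Theorem 2.** *For $1<R\le\infty$, as $q\to\infty$,*

$$\frac{n_{\rm eff}(q)}{1+\kappa_q}\to1,\qquad \sup_{0\le\rho\le1}\left|\Psi_q(\rho)-B_{\kappa_q}(\rho)\right|\to0.\tag{2}$$

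The conductance appears because an opinion imported from outside may have originated in the group itself. Traced backwards, an opinion is new only if its lineage escapes to infinity. The behaviour of $\kappa_q$ separates two phases.

**Theorem 3.** *If $1<R<\infty$, then $\kappa_q\to\kappa$ and*

$$1<\lim_{q\to\infty}n_{\rm eff}(q)=1+\kappa\le R,\tag{3}$$

*with equality on the right when $\hat k$ and $\hat q$ are constant. If $R=\infty$, then $\kappa_q\to\infty$ and $\kappa_q/q\to0$. For $K(k)\asymp k^{-\nu}$ and $Q(q)\asymp q^{-\lambda}$, with $\nu,\lambda>2$ both different from 3,*

$$n_{\rm eff}(q)\asymp q^{\,1-\min(1,\nu-2)\min(1,\lambda-2)}.\tag{4}$$

*If one exponent equals 3 and the other exceeds 3, then $n_{\rm eff}(q)\asymp\log q$.*

For $R<\infty$, the decision of a group thus stays random however large the group is: $\Psi_q(\rho)\to B_\kappa(\rho)\in(0,1)$ for $0<\rho<1$. The correlation between two members tends to $1/(1+\kappa)\ge1/R$. The value $1/R$, which corresponds to the regular-hypergraph identity of Ref. [5], is therefore the smallest possible for large groups.

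For $R=\infty$, $\Psi_q$ tends to Condorcet's step at $\rho=a$, through a Gaussian window of width $\kappa_q^{-1/2}$. The choice shifts in Ref. [1] were simulated in this phase, at $\nu=\lambda=2.5$, where Eq. (4) gives $n_{\rm eff}\asymp q^{3/4}$. Hubs are known to reduce the effective size of a whole population of voters [6]. Here they increase that of a group, because they carry opinions into it from outside.

Saturation can also remove the change of direction at the quota.

**Corollary 4.** *Let $1<R<\infty$. For $a=1/2$, the limiting shift $B_\kappa(\rho)-\rho$ has the sign of $\rho-1/2$ on $(0,1)$. For $a>1/2$, the equation*

$$\kappa_c\int_0^a\frac{y^{\kappa_c-1}}{1-y}\,dy=1\tag{5}$$

*has a unique positive solution. If $\kappa\le\kappa_c$, the limiting shift is negative for every $\rho\in(0,1)$. If $\kappa>\kappa_c$, it changes sign exactly once, from negative to positive. For $a=2/3$ one has $1.4<\kappa_c<1.5$.*

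By Eq. (3), the limiting curve of the two-thirds rule has no risky shift whenever $R\le2.4$. For example, take the exponents $\nu=3.5$ and $\lambda=3.9$ of the less heterogeneous hypergraph of Ref. [1]. Pure power laws on $k\ge1$ and $q\ge2$ then give $R\approx2.24$. Sufficiently large groups are more cautious than their members even if 99% of the population is tempted.

In conclusion, under vanishing selection the choice shift of a large group is governed by the conductance between its members and the rest of the hypergraph, and it becomes complete exactly when the branching factor diverges. We have not determined which value of $\rho$ the game selects. When $\langle q^2\rangle=\infty$, which includes $\lambda=2.5$, Theorems 1(i), 2 and 3 apply, but the extension to the QS state remains open.

---

# Supplemental Material

Throughout, $n=q-1$. A *walker* is a rate-one simple random walk on the co-membership network. We use voter-model duality [8]: the states of a set of agents at time $t$ are distributed as the initial states at the time-$t$ positions of coalescing walkers started from them.

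## Conductance of a branch and proof of Theorem 3

Let $d$ be the number of neighbours of the root within its branch, so that $\mathbb Ed=R$. The conductance $c$ is $d$ times the probability that a walker on the branch never returns to the root [7]. In particular $c\le d$.

The branch contains a Galton–Watson tree with offspring variable $d$. A supercritical Galton–Watson tree is almost surely transient on survival [7] (truncate $d$ if $R=\infty$). Rayleigh monotonicity therefore gives $\mathbb P(c>0)>0$.

Child groups are in parallel, so $c=\sum_gC_g$. Suppose $g$ has $m$ members $v$ besides the root, with branch conductances $c_v$, and put $s=m+1$. A clique of $s$ vertices with unit conductances is equivalent to a star whose legs have conductance $s$. Hence

$$C_g=\frac{sA}{s+A},\qquad A=\sum_v\frac{s\,c_v}{s+c_v}.\tag{S1}$$

The sum $A'=\sum_vc_v/(1+c_v)$ satisfies $A'\le\min(A,s)$, so $C_g\ge A'/2$. Thus, given $d$, the variable $2c$ is at least a sum of $d$ i.i.d. variables in $[0,1]$ with positive mean. By Chernoff's bound there is a constant $b\in(0,1/2)$ such that

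$$\mathbb P(c<bd\mid d)\le e^{-bd}.\tag{S2}$$

Since $1-e^{-b}\ge b/2$, it follows that

$$\tfrac{b^2}{2}R\le\kappa\le R,\qquad \tfrac{b^2}{2}D_q\le\kappa_q\le D_q,\qquad D_q:=q\,\mathbb E\frac{d}{n+d}.\tag{S3}$$

Dominated convergence, or Fatou's lemma when $R=\infty$, gives $\kappa_q\to\kappa$. Bounded convergence gives $\kappa_q/q\to0$.

Let $R<\infty$. Both maps in Eq. (S1) are concave and increasing. Jensen's inequality gives $\mathbb E[A\mid m]\le ms\kappa/(s+\kappa)$, and then

$$\mathbb E[C_g\mid m]\le\frac{ms\kappa}{s+\kappa+m\kappa}=\frac{m\kappa}{1+\kappa}.$$

Summing over child groups yields $\kappa\le R\kappa/(1+\kappa)$. As $\kappa>0$, this is $1+\kappa\le R$. If $\hat k$ and $\hat q$ are constant, every step is an equality.

For power laws, let $G_X$ denote the generating function of $X$. Equation (S3) gives

$$\kappa_q\asymp q\,\mathbb E\left[1-e^{-d/q}\right]=q\left[1-G_{\hat k}\left(G_{\hat q}(e^{-1/q})\right)\right].$$

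As $y\downarrow0$ we have $1-G_{\hat k}(1-y)\asymp\mathbb E\min(1,y\hat k)$. This is of order $y^{\min(1,\nu-2)}$ for $\nu\ne3$, and of order $y\log(1/y)$ for $\nu=3$. The same holds for $\hat q$ and $\lambda$. Composing the two estimates gives the stated orders for $\kappa_q$. The claims about $n_{\rm eff}$ follow from Theorem 2, which we prove next. ∎

## Lineages around a large group

The probability that $\mathcal T_q$ is finite is exponentially small in $q$, and $\kappa_q\le q$. We may therefore drop the conditioning when proving Theorem 2.

In this section and the next, *members* are those of the central group, and a *central jump* is a step between two members. A *sojourn* is a maximal time interval that a walker spends in one branch. At each visit to member $i$, a walker makes a central jump with probability $n/(n+d_i)$, and leaves into its branch for ever with probability $c_i/(n+d_i)$. A sojourn starting at $i$ is thus infinite with probability

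$$e_i=\frac{c_i}{n+c_i}.$$

Put $\Lambda=\sum_ie_i$, $e_*=\max_ie_i$ and $\Lambda_-=\Lambda-e_*$. Note that $\mathbb E\Lambda=\kappa_q$.

**Lemma 1.** *Fix any locally finite hypertree and any central group with $\Lambda_->0$.*

*(a) A walker makes on average at most $n/\Lambda_-$ central jumps.*

*(b) Two independent walkers started in different branches are ever simultaneously in the same branch with probability at most $2/\Lambda_-$.*

*(c) Four coalescing walkers started at independent uniform members all merge with probability $O(\Lambda_-^{-3})$, with an absolute constant.*

*Proof.* A central jump lands uniformly on one of the $n$ other members. It is therefore the last one with probability at least $\Lambda_-/n$, which proves (a). It lands in the branch of another given walker with probability at most $1/n$, which with (a) proves (b).

For (c), run four independent walkers and link two of them once they have shared a branch. If all merge, the link graph must become connected. Initially it has $4-j$ components with probability $O(q^{-j})$, and $q\ge\Lambda_-$. Different components always occupy different branches, so a jump joins at most two of them. By (b) and the strong Markov property, each further decrease in their number has conditional probability at most $12/\Lambda_-$. ∎

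On $\mathcal T_q$, let $\mathcal G$ be the event that $\Lambda_-\ge\kappa_q/2$ and $n+c_i\ge b(n+d_i)$ for all members $i$. Then, as $q\to\infty$,

$$\frac{\Lambda}{\kappa_q}\to1\ \text{ and }\ \frac{e_*}{\kappa_q}\to0\ \text{ in probability},\qquad \mathbb P(\mathcal G^c)=o(\kappa_q^{-j})\ \text{ for every }j.\tag{S4}$$

Indeed, the second condition in $\mathcal G$ is automatic when $d_i\le n$, so by Eq. (S2) it fails with probability at most $qe^{-bn}$. For $R<\infty$, the remaining claims follow from the law of large numbers and $\max_i d_i/q\to0$. For $R=\infty$, they follow from Chernoff's bound, since the $e_i$ are independent, lie in $[0,1]$, and $\kappa_q\to\infty$.

A child group $g$ of member $i$ has $m_g$ other agents. We call the union of their branches the *limb* $g$, and set $u_g=m_g/(n+d_i)$. Summing over all limbs, Eq. (S3) gives

$$\mathbb E\sum_gu_g=D_q=O(\kappa_q).$$

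Start a walker at a uniform member. On $\mathcal G$, its expected number of sojourns at $i$ is at most $1/q+1/\Lambda_-\le4/\kappa_q$. Each sojourn enters the limb $g$ on average $m_g/(n+c_i)\le u_g/b$ times. Therefore, on $\mathcal G$,

$$\mathbb E[\text{number of excursions into limb }g\mid\mathcal T_q]\le\frac{4u_g}{b\kappa_q}.\tag{S5}$$

When $R=\infty$ we also use a consequence of Eq. (S4), applied with $q=m+1$. For $m$ independent branches,

$$\sum_{v=1}^m\frac{c_v}{m+c_v}\to\infty\quad\text{in probability as }m\to\infty.\tag{S6}$$

Call a sojourn *plain* if the walker's first step is a central jump. The *active period* of a non-plain sojourn at $i$ runs from its start to its last departure from $i$. For a finite sojourn this is the whole sojourn. Let $U$ be the total length of a walker's active periods.

**Lemma 2.** *For a walker started at a uniform member, the laws of $U$, averaged over $\mathcal T_q$, are tight as $q\to\infty$.*

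*Proof.* By Eq. (S5), the total number of excursions is tight. The number of holding times at members during active periods is at most twice this number. These times are unit exponentials independent of the jump chain, so their sum is tight.

It remains to control the excursions that return. Let $r(m,L)$ be the probability, averaged over a limb with $m_g=m$, that an excursion into it returns after more than time $L$. For each $m$ it decreases to zero as $L\to\infty$. The $u_g$ depend only on the numbers and sizes of the child groups. Hence the expected number of such excursions on $\mathcal G$ is at most

$$\frac4{b\kappa_q}\,\mathbb E\sum_gu_g\,r(m_g,L).\tag{S7}$$

If $R<\infty$, the expectation is at most $2\,\mathbb E\hat k\,\mathbb E[\hat q\,r(\hat q,L)]$, which tends to zero as $L\to\infty$.

If $R=\infty$, Eqs. (S1) and (S6) show that the return probability $r(m,0)=1-\mathbb E[C_g\mid m]/m$ tends to zero as $m\to\infty$. So $\sup_mr(m,L)\to0$.

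In both cases expression (S7) tends to zero as $L\to\infty$, uniformly in large $q$. ∎

Call a pair of independent walkers *irregular* if either of the following occurs:

- (I) one makes a central jump into the branch of the other during an active period of the latter;
- (II) they meet inside a limb.

**Lemma 3.** *Two independent walkers started at independent uniform members are irregular with probability $o(1/\kappa_q)$, averaged over $\mathcal T_q$.*

*Proof.* By Eq. (S4) we may work on $\mathcal G$.

For (I), condition on the hypertree and on the path of the second walker. The first makes central jumps onto any specified member at rate at most $1/n$. Together with Lemma 1(a), this bounds the probability by $\min(U/n,2/\kappa_q)$. Since $U$ is tight and $\kappa_q/n\to0$, we have $\mathbb E\min(U\kappa_q/n,2)\to0$, as required.

For (II), Eq. (S5) and independence show that both walkers enter the limb $g$ with probability at most $(4u_g/b\kappa_q)^2$. If $R<\infty$, then

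$$\sum_gu_g^2\le\frac{\max_id_i}{n}\sum_gu_g\to0$$

in probability, which suffices.

If $R=\infty$, consider the first time at which both walkers are in the limb $g$. One of them has just landed uniformly on one of its $m_g$ top agents. Apply Lemma 1(b) with $g$ as the central group. The conditional probability that they meet then or later is at most

$$\eta_g=\min\left\{1,\ \frac1{m_g}+\frac{2}{\left(\sum_vc_v/(m_g+c_v)-1\right)_+}\right\}.$$

By Eq. (S6), $\eta(m):=\mathbb E[\eta_g\mid m_g=m]\to0$ as $m\to\infty$. Using $u_g\le\min(1,m_g/n)$,

$$\mathbb E\sum_gu_g^2\eta_g\le D_q\,\sup_{m\ge1}\left[\min(1,m/n)\,\eta(m)\right]=o(\kappa_q).$$

Multiplying by $16/(b\kappa_q)^2$ completes the proof. ∎

## Derivation of Eq. (2)

By duality, eventual coalescence partitions the members into blocks of relative sizes $p_1,p_2,\dots$, and

$$Y_q=\sum_lp_l\,\xi_l,$$

where the $\xi_l$ are independent Bernoulli variables of mean $\rho$, independent of the partition.

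*Reduction to a race.* Start $j$ independent walkers at independent uniform members, with $j$ fixed. Their starting points are distinct with probability $1-O(1/q)$, and we work on this event. The coalescing system is obtained by deleting a walker when it jumps onto an undeleted one.

Compare this with a *reduced rule*. An undeleted walker is *live* if its current sojourn is finite, and a walker is deleted when it makes a central jump into the branch of a live walker. If no pair is irregular, the two rules delete the same walkers at the same times. To see this, suppose they agree before time $t$.

- If the reduced rule deletes a walker at $t$, the live walker's sojourn is plain, because (I) is excluded. That walker sits at the root, so the two meet.
- If two undeleted walkers meet at $t$, they do so at a member $i$, because (II) is excluded. Let $t'\le t$ be the start of the later of their two sojourns. The earlier sojourn is at $i$ at time $t$, so if it were not plain, $t'$ would lie in its active period. It is therefore plain, and the walkers met at $t'$. Hence $t'=t$, and the reduced rule makes the same deletion.

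To analyse the reduced rule, reveal each sojourn in full when it starts. Suppose $l$ walkers are live. They occupy distinct branches. Whichever makes the next central jump is deleted with probability $(l-1)/n$. It survives and begins an infinite sojourn with probability between $(\Lambda-le_*)/n$ and $\Lambda/n$. Otherwise $l$ is unchanged.

By Eq. (S4), $\Lambda>je_*$ with probability tending to one. The step from $l$ to $l-1$ then occurs almost surely. Conditionally on the past, it is a deletion with probability in

$$\left[\frac{l-1}{l-1+\Lambda},\ \frac{l-1}{l-1+\Lambda-le_*}\right].\tag{S8}$$

This is asymptotically the urn scheme behind Ewens' sampling formula [9]. All $j$ walkers are initially live except with probability at most $j\Lambda/q$, which tends to zero in probability.

*The variance.* Let $\omega$ be the probability, given $\mathcal T_q$, that two walkers started at independent uniform members meet. Lemma 3, Eqs. (S4) and (S8), and $\kappa_q/q\to0$ give $(1+\kappa_q)\,\omega\to1$ in probability. By Lemma 1(b) this variable is bounded on $\mathcal G$, and $\mathcal G^c$ is negligible by Eq. (S4). Thus

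$$(1+\kappa_q)\,\omega\to1\quad\text{in }L^2.\tag{S9}$$

Since $\operatorname{Var}Y_q=\rho(1-\rho)\,\mathbb E\omega$, this proves the first part of Eq. (2).

For the second part it is enough, by compactness, to consider densities $\rho_q\to\rho$. If $\rho\in\{0,1\}$, Markov's inequality shows that $\Psi_q(\rho_q)$ and $B_{\kappa_q}(\rho_q)$ both tend to $\rho$. Let $0<\rho<1$.

*The case $R<\infty$.* The moment $\mathbb EY_q^j$ is the expectation of $\rho_q$ raised to the number of undeleted walkers among $j$. Lemma 3 and Eq. (S8) give

$$\mathbb EY_q^j\to\prod_{l=1}^j\frac{\kappa\rho+l-1}{\kappa+l-1}.$$

These are the moments of $\mathrm{Beta}(\kappa\rho,\kappa(1-\rho))$. That law has no atoms, so $\Psi_q(\rho_q)$ and $B_{\kappa_q}(\rho_q)$ both tend to $B_\kappa(\rho)$.

*The case $R=\infty$.* Let $V=\sum_lp_l^2$, so that $\mathbb EV=\mathbb E\omega$. The moment $\mathbb EV^2$ is the probability that, among four walkers, 1 merges with 2 and 3 merges with 4. Unless all four merge, this requires the independent pairs $(1,2)$ and $(3,4)$ each to meet. Lemma 1(c) and Eq. (S4) give

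$$\mathbb EV^2\le\mathbb E\omega^2+O(\kappa_q^{-3}),\qquad \mathbb E\sum_lp_l^4=O(\kappa_q^{-3}).$$

With Eq. (S9), the first bound shows that $\kappa_qV\to1$ in $L^2$. The second then shows that $\max_lp_l/\sqrt V\to0$ in probability. The Berry–Esseen inequality, applied conditionally on the partition, yields

$$\sqrt{\frac{\kappa_q}{\rho_q(1-\rho_q)}}\;(Y_q-\rho_q)\ \Rightarrow\ \mathcal N(0,1).$$

A $\mathrm{Beta}(\kappa_q\rho_q,\kappa_q(1-\rho_q))$ variable has the same limit under the same normalization, by its representation through two independent Gamma variables. Both distribution functions converge uniformly, which completes the proof of Theorem 2. ∎

## Direction of the limiting shift

Put $\phi(y)=\mathbf 1_{\{y>a\}}-y$ and $\ell(y)=\log[y/(1-y)]$. The shift $B_\kappa(\rho)-\rho$ is the Beta expectation of $\phi$, so it has the sign of

$$F(\rho)=\int_0^1\phi(y)\,e^{\kappa\rho[\ell(y)-\ell(a)]}\,\frac{(1-y)^{\kappa}}{y(1-y)}\,dy.$$

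This function is finite and continuous on $[0,1]$. It is strictly increasing, because $\phi(y)$ and $\ell(y)-\ell(a)$ have the same sign. For $a=1/2$, symmetry places its zero at $1/2$.

Let $a>1/2$. Then $F(1)$ has the sign of

$$G(\kappa)=\int_0^1\frac{\phi(y)\,(y/a)^\kappa}{y(1-y)}\,dy=\frac{1-J(\kappa)}{\kappa a^\kappa},\qquad J(\kappa):=\kappa\int_0^a\frac{y^{\kappa-1}}{1-y}\,dy.$$

By the same sign argument, $G$ increases strictly from $G(0)=\log[(1-a)/a]<0$ to $+\infty$. This gives a unique $\kappa_c$, and $F(1)\le0$ exactly when $\kappa\le\kappa_c$. Moreover, $\phi(y)(1-y)^\kappa\le\phi(y)(1-a)^\kappa$ for all $y$, so $F(0)\le(1-a)^\kappa G(0)<0$. The claims about the sign follow.

For $a=2/3$, the first eight terms of the positive series $J(\kappa)=\kappa a^\kappa\sum_{j\ge0}a^j/(\kappa+j)$ give $J(1.4)>1.004$. On the other hand, $J(1.5)=3(\operatorname{artanh}\sqrt a-\sqrt a)<0.99$. This proves Corollary 4. ∎

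## Mixing on the finite hypergraph

The *incidence graph* joins each agent to its groups. We use two published facts under the assumptions of the Model section.

- The frequencies of neighbourhoods of any fixed radius converge in probability to those of a random tree. Its root has degree law $K$ for agents and $Q$ for groups, and its other vertices have $\hat k$ or $\hat q$ children [10].
- For $R>1$, the fractions of agents and of groups in the largest component converge in probability to the probabilities that the respective trees are infinite [11].

Consequently, neighbourhoods in the largest component converge to those of the trees conditioned to be infinite. We call these facts *local convergence*, and write w.h.p. for "with probability tending to one as $M\to\infty$".

We will twice use a counting observation. Among the vertices whose ball of radius $2r$ has at most $L$ vertices, at most $L$ lie within distance $r$ of any given vertex.

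**Lemma 4.** *For every $\varepsilon>0$ there is $\delta>0$ such that, w.h.p., every cut of the incidence graph with at least $\varepsilon M$ agents of the largest component on each side has at least $\delta M$ edges.*

*Proof.* Let $\Gamma_r$ be what remains after $r$ rounds of deleting all vertices of degree at most one. This procedure reveals only the edges at deleted vertices, so given its half-edges, $\Gamma_r$ is a uniform matching.

In the limiting tree, the vertices that survive every round are those on doubly infinite paths, and every degree eventually stabilizes. As $R>1$, such paths exist almost surely when the tree is infinite, and with positive probability a root keeps degree at least three. Local convergence therefore provides constants $\theta_0,r_0,L>0$ independent of $r$, and numbers $\varepsilon_r\to0$, such that for each fixed $r$ the following hold w.h.p.

- $\Gamma_r$ has at least $\theta_0M$ vertices of degree at least three, and at most $\varepsilon_rM$ of degree at most one.
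- All but $\varepsilon M/2$ agents of the largest component lie within distance $r_0$ of a vertex of degree at least two in $\Gamma_r$, and have at most $L$ vertices within distance $2r_0$.

Suppose a cut as in the statement has fewer than $\delta M$ edges, with $\delta\le\varepsilon/8L$. By the counting observation, each side contains at least $\varepsilon M/4L$ vertices of degree at least two in $\Gamma_r$.

Let $\Gamma_r$ have $m=O(M)$ edges, and let one side hold $\alpha$ agent half-edges and $\alpha'$ group half-edges of $\Gamma_r$. Then $|\alpha-\alpha'|<\delta M$, and $x=(\alpha+\alpha')/2m$ lies in $[x_0,1-x_0]$, with $x_0>0$ independent of $r$ and $\delta$. For a given vertex set, the probability of exactly $l$ internal edges is

$$\binom{\alpha'}{\alpha'-l}\binom{m-\alpha'}{\alpha-l}\Big/\binom m\alpha .$$

A small cut requires $\alpha-l$ and $\alpha'-l$ to be below $\delta M$. Its probability is thus at most

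$$\exp\left[-mH(x)+\theta(\delta)M+O(\log M)\right],$$

where $H$ is the binary entropy and $\theta(\delta)\to0$ as $\delta\to0$.

To count the vertex sets with a given $x$, assign to a vertex of degree $j$ the weight $x^{j/2}$ inside the set and $(1-x)^{j/2}$ outside it. For each such set the product of the weights is $e^{-mH(x)}$. Their number is therefore at most

$$e^{mH(x)}\prod_{v\in\Gamma_r}\left[x^{\deg v/2}+(1-x)^{\deg v/2}\right]\le e^{mH(x)}\,2^{\varepsilon_rM}\,(1-\theta_1)^{\theta_0M},$$

where $\theta_1>0$ depends only on $x_0$. There are $O(M)$ values of $x$. Taking $r$ large and $\delta$ small makes the expected number of small cuts tend to zero. ∎

Let $\mathcal P_\tau$ be the transition semigroup of a walker on the largest component.

**Lemma 5.** *Suppose $\sum_gq_g^2=O(M)$. For every $\varepsilon>0$ there is $\tau$ such that the following holds w.h.p. For every configuration $\sigma$ there is $\rho_\sigma\in[0,1]$ with $|\mathcal P_\tau\sigma(i)-\rho_\sigma|\le\varepsilon$ for all but $2\varepsilon M$ agents.*

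*Proof.* We may take $\varepsilon$ small. Put $f=\mathcal P_\tau\sigma$, and let $h_i$ be the number of co-members of $i$. The walk is reversible with weights $h_i$, so the spectral theorem gives

$$\sum_{i\sim j}\left(f(i)-f(j)\right)^2\le\sup_{y\ge0}\left(ye^{-2\tau y}\right)\sum_ih_i=O(M/\tau),$$

where the sum is over unordered pairs of co-members.

Extend $f$ to groups by averaging over their members. W.h.p. only $o(M)$ groups lie on a cycle of length at most four in the incidence graph, and they carry $o(M)$ memberships. The other groups are edge-disjoint cliques, and each satisfies

$$\sum_{i\in g}\left(f(i)-f(g)\right)^2=\frac1{q_g}\sum_{\{i,j\}\subset g}\left(f(i)-f(j)\right)^2.$$

By the Cauchy–Schwarz inequality, uniformly in $\sigma$,

$$\int_0^1\#\{\text{edges leaving }\{f>y\}\}\,dy=\sum_g\sum_{i\in g}|f(i)-f(g)|=O(M/\sqrt\tau)+o(M).$$

Let $\rho_\sigma$ be a median of $f$ over the agents. If more than $\varepsilon M$ agents had $f>\rho_\sigma+\varepsilon$, or more than $\varepsilon M$ had $f<\rho_\sigma-\varepsilon$, Lemma 4 would make the integral at least $\varepsilon\delta M$. This is impossible for large $\tau$. ∎

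## The shift curve of the game and its quasi-stationary state

We now prove Theorem 1. Expectations over the dynamics are conditional on the hypergraph, and $o(1)$ terms tend to zero in probability.

*Selection is negligible over a fixed time $t$.* Couple the game and the voter model through the same update attempts, each carrying a uniform mark in $[0,1]$. The game accepts if the mark is below $p_{ij}$, and the voter model if it is below $1/2$. Whatever the payoffs,

$$|p_{ij}-1/2|\le w_FT(k_i+k_j)/4.$$

Follow an agent's voter lineage backwards. If every attempt met along it has a mark farther than this from $1/2$, the agent has the same state in both processes. The number of these attempts is Poisson with mean $2t$. By local convergence, the hyperdegrees involved are tight for a uniform agent, and for the members of a uniform group of size $q$. Since $w_F\to0$, the expected absolute differences in $z_q(t)$ and $\rho(t)$ are $o(1)$, uniformly in the initial state.

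*Concentration.* In the voter model, the lineages of a uniform group stay within a fixed radius up to time $t$, with probability as close to one as we wish. All but $o(M^2)$ pairs of groups have disjoint balls of that radius, and marks in disjoint balls are independent. So $z_q(t)$ has variance $o(1)$, and so does $\rho(t)$. This holds uniformly over deterministic initial states, and also for independent ones.

For independent initial states, the mean of $z_q(t)$ converges to the corresponding probability on $\mathcal T_q$. That probability tends to $\Psi_q(\rho)$ as $t\to\infty$, which proves part (i).

*Arbitrary initial states.* Fix $\varepsilon>0$ and make three choices in order.

1. Choose $t_1$ so that, on the conditioned $\mathcal T_q$, the lineages of the members have a coalescence after time $t_1$ with probability less than $\varepsilon$.
2. Choose $\varepsilon'<\varepsilon$ so that the following holds w.h.p. for every set of at most $2\varepsilon'M$ agents. The lineages of a uniform group of size $q$, or of a uniform agent, meet that set at time $t_1$ with probability less than $\varepsilon$. This is possible by local convergence and the counting observation.
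3. Choose $\tau$ from Lemma 5 for $\varepsilon'$, and put $t_0=t_1+\tau$.

By local convergence, the lineages of a uniform group of size $q$ have a coalescence during $(t_1,t_0]$ with probability at most $\varepsilon+o(1)$. At this cost we may continue them independently after $t_1$. Starting from $\sigma$, the blocks present at $t_1$ then receive independent states, with means given by $\mathcal P_\tau\sigma$ at their positions. Except with probability $\varepsilon$, all these means are within $\varepsilon$ of $\rho_\sigma$. The law of the partition at $t_1$ is within $\varepsilon+o(1)$ of that of the final partition on $\mathcal T_q$. Hence, uniformly in $\sigma$,

$$|\mathbb E_\sigma z_q(t_0)-\Psi_q(\rho_\sigma)|\le(q+3)\varepsilon+o(1),\qquad|\mathbb E_\sigma\rho(t_0)-\rho_\sigma|\le2\varepsilon+o(1).$$

The function $\Psi_q$ is $q$-Lipschitz, as there are at most $q$ blocks. Let $\mathcal B$ be the set of configurations with $|z_q-\Psi_q(\rho)|>(3q+4)\varepsilon$. Combining the three steps, the game satisfies

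$$\sup_\sigma\mathbb P_\sigma(\text{the state at time }t_0\text{ is in }\mathcal B)=o(1).\tag{S10}$$

Applying Eq. (S10) at time $t_M-t_0$ proves the claim for any $t_M\to\infty$.

Finally, let $\mu$ be a QS distribution, that is, a law on non-absorbed configurations preserved by the dynamics conditioned on non-absorption. From any such configuration, two disagreeing agents both avoid becoming focal until $t_0$ with probability $e^{-4t_0}$. Therefore

$$e^{-4t_0}\mu(\mathcal B)\le\mathbb P_\mu(\text{not absorbed at }t_0)\,\mu(\mathcal B)\le\mathbb P_\mu(\text{the state at time }t_0\text{ is in }\mathcal B)=o(1).$$

Since $t_0$ does not depend on $M$ and $\varepsilon$ is arbitrary, part (ii) follows. ∎
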